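\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gr}[1]{\lfloor #1\rfloor_j}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\argstat}{stat-prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\title{Splitting methods for nonconvex optimization\\ without Lipschitz continuity or constraint qualifications}
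\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atenas and Solodov recently established subsequential convergence of the Davis--Yin and Primal-Dual Hybrid Gradient methods with vanishing stepsizes when all terms of the objective are locally Lipschitz and Clarke regular. These hypotheses exclude every constraint. We remove them, for the same algorithms, in two settings. In the first, both proximal terms may contain arbitrary extended-valued closed convex parts. With no constraint qualification, bounded iterates approach stationary points along a set of indices of full density. All accumulation points are stationary under a Sard-type condition, provided the multipliers grow at most like the inverse stepsize or a polyhedrality condition holds. In the second setting, one proximal term may be nonconvex, discontinuous and extended-valued, and the Davis--Yin method admits any constant momentum below $1/2$. Examples show that the bound $1/2$ is exact, that the exceptional indices can occur, and that the two settings cannot be merged.
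\end{abstract}

\section{Introduction}

This paper concerns proximal splitting for nonconvex problems with constraints and non-Lipschitz penalties. Our first model is
\begin{equation}\label{P1}
\min_{x\in\R^d}\ f(x)+g(x)+h(x),
\end{equation}
where $f,g:\R^d\to\R\cup\{+\infty\}$ are lower semicontinuous (lsc) and $h$ is locally Lipschitz. Davis--Yin splitting (DYS) \cite{DY} handles $f$ and $g$ by separate proximal steps and $h$ by a forward step. For $h=0$ it is the Douglas--Rachford method. The usual nonconvex analyses \cite{LP,BZ} need one proximal term to be smooth. Two convex constraints and a smooth $h$ are treated in \cite{YMS}. That work bounds an averaged variational-inequality residual at each fixed test point, which does not give stationarity of accumulation points. Convex problems without constraint qualifications are studied in \cite{RLY}. For methods with a single proximal term, nonsmooth $h$ is covered in \cite{DDKL,JLL}, under Lipschitz-type conditions on that term relative to its domain.

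Our second model has a linear map $L:\R^d\to\R^m$:
\begin{equation}\label{P2}
\min_{x\in\R^d}\ f(Lx)+g(x)+h(x).
\end{equation}
It is the setting of the Primal-Dual Hybrid Gradient (PDHG) method \cite{CP}. For the related ADMM, Lin, Yang, Chen and Ma \cite{LYCM} recently obtained convergence, with rates, at fixed parameters. They require $h$ smooth, $f$ Lipschitz and weakly convex, $g$ the indicator of a uniformly prox-regular set, and subtransversality at the KKT points.

The closest work is that of Atenas and Solodov \cite{AS}. Using vanishing stepsizes and stationary points of the proximal subproblems, they analyze DYS and PDHG with neither smoothness nor weak convexity. However, $f$, $g$ and $h$ must be finite, locally Lipschitz and Clarke regular, and the DYS momentum must vanish faster than the stepsize. The following two models are therefore out of reach of their results.

\paragraph{Robust graph matching.}
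Minimize $h(X)=\|A-XBX^\top\|_1$ over the doubly stochastic matrices, with $f$ and $g$ the indicators of the row-stochastic and column-stochastic matrices. Theorem~\ref{t:DY} shows that DYS without momentum, with any nonincreasing, vanishing, nonsummable stepsizes, has only stationary accumulation points. Nothing needs to be assumed about the iterates.

\paragraph{Robust low-rank recovery.}
Let $f$ be an $\ell_1$ or capped $\ell_1$ misfit on the observed entries of a matrix. Let $g$ be a multiple of the rank or the indicator of a rank constraint. Then $g$ is not Lipschitz, and the capped misfit is not Clarke regular.

\medskip
Our main results, Theorems~\ref{t:DY} and~\ref{t:PD}, cover two settings.
\begin{enumerate}[(A)]
\item Each of $f$ and $g$ is an arbitrary proper lsc convex function plus a path differentiable function, and the problem is feasible.
\item One proximal term is any lsc function that is bounded on bounded subsets of its domain and has a definable or Clarke regular epigraph. The other is path differentiable. DYS may use constant momentum $\gamma<1/2$.
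\end{enumerate}
In both, $h$ is path differentiable, a property weaker than Clarke regularity. Our theorems contain the primal conclusions of \cite[Theorems 4.1 and 5.1]{AS}. Like those, they concern accumulation points of bounded sequences; we claim neither rates nor convergence to a single point.

The proofs in \cite{AS} depend on bounded subgradients, which are unavailable here. In setting (A), a large multiplier can build up and later push the iterates away from stationary points. The main new step is to show that the squared distance from the scaled multiplier to a fixed cone acts as a reserve of energy that refills only at a vanishing rate.

Several ingredients are borrowed. Limit curves and the use of a Sard condition come from \cite{BHS,DDKL}. Stationarity in density parallels the essential accumulation points of \cite{BPR}. Splitting convex gradient flows without qualification goes back to \cite{KM}; see \cite{CM} for an approach by evolution variational inequalities. We also use the Moreau envelope as a potential \cite{DD}, minimizing-movement compactness \cite{AGS} and stratification \cite{BDLS}. The fixed cone is the one that describes Douglas--Rachford fixed points in \cite{BCL}.

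Section~\ref{s:pre} collects tools and develops two abstract schemes. Section~\ref{s:prox} extends the stationary proximal map. Sections~\ref{s:DY} and~\ref{s:PD} treat DYS and PDHG.

\section{Notation and preliminaries}\label{s:pre}

\subsection{Tools from variational analysis}

We follow \cite{RW}. For a closed set $Z$, let $N_Z$ be the limiting normal cone and $\bar N_Z$ its closed convex hull. For a proper lsc function $\psi$, the limiting subdifferential $\partial_L\psi(x)$ consists of all $b$ with $(b,-1)\in N_{\epi\psi}(x,\psi(x))$. Using $\bar N$ instead gives the Clarke subdifferential $\partial\psi(x)$. ``Definable'' refers to a fixed o-minimal structure, such as the semialgebraic sets. Constants $C$ may change from line to line.

In this section $F=\psi+H$, where $\psi$ is proper and lsc and $H:\R^d\to\R$ is locally Lipschitz. We are given a locally bounded map $D:\R^d\rightrightarrows\R^d$ with closed graph and nonempty convex values. We assume that every absolutely continuous curve $x$ satisfies, for a.e.\ $t$,
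\begin{equation}\label{chain}
\tfrac{d}{dt}H(x(t))=\ip{c}{\dot x(t)}\quad\text{for all }c\in D(x(t)).
\end{equation}
A locally Lipschitz $H$ is \emph{path differentiable} \cite{BP} if \eqref{chain} holds with $D=\partial H$. This is so if $H$ is Clarke regular or definable \cite[Section 5]{DDKL}. Property \eqref{chain} is preserved by sums and by composition with linear maps.

The set of \emph{stationary pairs} is
\[
\mathcal S=\{(x,r):\ r\ge F(x),\ (-c,-1)\in\bar N_{\epi\psi}(x,r-H(x))\text{ for some }c\in D(x)\}.
\]
Its projections are the set $S\subseteq\R^d$ of \emph{stationary points} and the set $\Sigma\subseteq\R$ of \emph{stationary values}. If $\psi$ is convex, or continuous relative to its domain, normals at points strictly above the graph are horizontal. In these cases
\[
S=\{x:0\in\partial\psi(x)+D(x)\},\qquad \Sigma=F(S).
\]
The formula for $S$ also holds for the $\ell_0$ and rank penalties. There, the horizontal part of every normal over $x$ is orthogonal to the manifold of points with the same support or rank, and so belongs to $\partial\psi(x)$. Since normal cones are convexified, stationarity can be a weak condition at nonregular points of a constraint set.

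\begin{lemma}\label{l:strat}
Let $Z=\epi\psi$ be definable, or Clarke regular at all its points.
\begin{enumerate}[(i)]
\item If a curve $\zeta$ in $Z$, possibly discontinuous, is differentiable a.e., then $\dot\zeta(t)\perp\bar N_Z(\zeta(t))$ for a.e.\ $t$.
\item If $\psi$, $H$ and $D$ are definable, then $\Sigma$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Both $\pm\dot\zeta(t)$ are tangent to $Z$, hence orthogonal to all regular normals. This settles the regular case. In the definable case, take a finite Whitney $C^1$ stratification of $Z$ \cite{DM}. A regular normal is orthogonal to the stratum through its base point, and Whitney's condition (a) extends this to limiting normals. For each stratum $M$, only countably many points of $\zeta^{-1}(M)$ are isolated. At the others, $\dot\zeta$ is tangent to $M$ whenever it exists.

(ii) The definable set $\mathcal S$ is a finite union of connected $C^1$ manifolds. For a $C^1$ curve $(x,r)$ in $\mathcal S$, apply (i) to $(x,r-H(x))$ and use \eqref{chain}. This gives $\dot r=0$ a.e., so $r$ is constant on each manifold.
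\end{proof}

\begin{lemma}\label{l:cone}
Let $\mathcal C$ be a convex cone with polar $N$, and let $\limsup_k\ip{p^k}{q}\le0$ for every $q\in\mathcal C$. If $\{p^k\}$ is bounded or $\mathcal C$ is polyhedral, then $\dist(p^k,N)\to0$.
\end{lemma}
\begin{proof}
In the first case, all accumulation points lie in $N$. In the second, $\mathcal C$ has finitely many generators $q_i$, and Hoffman's bound \cite{Hof} gives $\dist(p,N)\le C\max_i\ip{p}{q_i}_+$.
\end{proof}

The next statement is \cite[Proposition 3.6 and Theorem 3.6]{Bre}, combined with the subgradient inequality.

\begin{theorem}\label{t:Bre}
Let $\psi$ be convex, let $c\in L^\infty(\R;\R^d)$, and let $x:\R\to\overline{\dom\psi}$ be continuous. Suppose that, for all $s<t$ and $w\in\dom\psi$,
\begin{equation}\label{evi}
\tfrac12\|x(t)-w\|^2-\tfrac12\|x(s)-w\|^2\le\int_s^t\big[\psi(w)-\psi(x)+\ip{c}{w-x}\big].
\end{equation}
Then $x$ and $\psi\circ x$ are locally absolutely continuous. Moreover, $-\dot x-c\in\partial\psi(x)$ and $\frac d{dt}\psi(x)=-\ip{\dot x+c}{\dot x}$ a.e.
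\end{theorem}

We also use the following consequence of Mazur's lemma. Let $\Gamma$ be measurable with nonempty closed convex values. If $c_j\rightharpoonup c$ in $L^2_{\rm loc}$ and $\dist(c_j,\Gamma)\to0$ in $L^1_{\rm loc}$, then $c\in\Gamma$ a.e.

\subsection{Two abstract subgradient frameworks}

Throughout the paper the stepsizes satisfy
\[
\alpha_k>0,\qquad \alpha_k\to0,\qquad \textstyle\sum_k\alpha_k=\infty.
\]
Put $t_k=\sum_{i<k}\alpha_i$. For any sequence $\{v^k\}$, write $v[t]=v^k$ when $t_k\le t<t_{k+1}$. Given integers $n_j\to\infty$, write $v^{(j)}(t)=v[n_j+t]$. All conclusions are asymptotic, so we discard finitely many indices when convenient.

A set $I\subseteq\N$ has \emph{full density} if $\sum_{k\le n,\,k\in I}\alpha_k\big/\sum_{k\le n}\alpha_k\to1$. If the $\alpha$-weighted means of numbers $e_k\ge0$ tend to zero, then $e_k\to0$ along a set of full density. Indeed, take $I=\{k:e_k\le\sqrt{\bar e_k}\}$, where $\bar e_k$ is the supremum of the means of order at least $k$, and apply Markov's inequality. The same holds for unit weights and natural density.

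For a bounded sequence with set of accumulation points $\Omega$, we consider three properties.
\begin{enumerate}[(P1)]
\item Along some set of indices of full density, all accumulation points lie in $S$.
\item If $\Sigma$ has empty interior, then $\Omega\subseteq S$.
\item $F(\Omega)=F(\Omega\cap S)$, and this set is a compact interval.
\end{enumerate}

\begin{lemma}\label{l:curves}
Let $\{\xi^k\}\subset\R^d$ be bounded, $\{\rho_n\}\subset\R$ and $\kappa,C>0$. Let $Q\subseteq\N$ have natural density one. Suppose every sequence $n_j\to\infty$ in $Q$ has a subsequence, a locally absolutely continuous $x:\R\to\R^d$ and a function $r:\R\to[-C,C]$ such that:
\begin{enumerate}[(a)]
\item $\xi^{(j)}\to x$ locally uniformly, and $\rho_{n_j+i}\to\int_i^{i+1}r$ for each integer $i$;
\item $r(t)+\kappa\int_s^t\|\dot x\|^2\le r(s)$ whenever $s<t$;
\item $(x(t),r(t))\in\mathcal S$ for a.e.\ $t$ with $\dot x(t)=0$.
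\end{enumerate}
Then $\{\xi^k\}$ satisfies (P1). If $Q=\N$, it satisfies (P2). If also $r=F\circ x$ for all these pairs, it satisfies (P3).
\end{lemma}
\begin{proof}
Let $\omega_n$ be the diameter of $\{\xi[t]:n\le t\le n+1\}$. For $T\in\N$, (a), (b) and the Cauchy--Schwarz inequality give
\[
\limsup_{Q\ni n\to\infty}\ \sum_{i=0}^{T-1}\omega_{n+i}^2\le 2C/\kappa.
\]
Since $\{\omega_n\}$ is bounded, averaging over $n$ shows that the Ces\`aro means of $\omega_n^2$ have upper limit at most $2C/(\kappa T)$. As $T$ is arbitrary, $\omega_n\to0$ along some $Q'\subseteq Q$ of natural density one. The set $\{k:\lfloor t_k\rfloor\in Q'\}$ has full density because $\alpha_k\to0$. An accumulation point along it is the value of a limit curve that is constant on $[0,1]$. By (c), this proves (P1).

Now let $Q=\N$. By (a), $J=[\liminf\rho_n,\limsup\rho_n]$ is compact. For each $\ell\in J$ there are $n_j\to\infty$ with $\limsup\rho_{n_j}\le\ell\le\liminf\rho_{n_j+1}$: use upcrossings if $\ell$ is interior, and a subsequence attaining $\ell$ if it is an endpoint. The corresponding limit pair has $\int_0^1r\le\ell\le\int_1^2r$. By (b), $r=\ell$ and $x$ is constant on $(0,2)$. Hence $(\bar x,\ell)\in\mathcal S$ for some $\bar x\in\Omega$, and $J\subseteq\Sigma$.

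Every value of every limit function $r$ lies between two integrals of the form $\int_i^{i+1}r$, and therefore in $J$. Also, every point of $\Omega$ lies on a limit curve. If $\Sigma$ has empty interior, then $J$ is a point, so all limit pairs are constant and (P2) follows. If $r=F\circ x$ always, then $F(\Omega)\subseteq J\subseteq F(\Omega\cap S)$, which is (P3).
\end{proof}

In the first scheme, $\Psi_k$ stands in for $\psi(v^k)$, which may be infinite for every $k$. The term $E_k$ is the energy stored in the multipliers, and it may be unbounded.

\begin{theorem}\label{t:A}
Let $\psi\ge0$ be convex. Let $\{v^k\}$ and $\{c^k\}$ be bounded, $E_k\ge0$ and $\epsilon_k\to0$, and let $\{\Psi_k\}\subset\R$ be bounded below. Assume the following.
\begin{enumerate}
\item[(E1)] For all large $k$ and every $w\in\dom\psi$,
\begin{multline*}
\tfrac12\|v^{k+1}-w\|^2+E_{k+1}\le\tfrac12\|v^k-w\|^2+E_k\\
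+\alpha_k\big[(1+\epsilon_k)\psi(w)-\Psi_k+\ip{c^k}{w-v^k}\big].
\end{multline*}
\item[(E2)] Along any subsequence on which $\Psi_k$ is bounded and $v^k\to\bar v$, we have $v^{k+1}\to\bar v$, $\liminf\Psi_k\ge\psi(\bar v)$ and $\dist(c^k,D(\bar v))\to0$.
\end{enumerate}
Then $\{v^k\}$ satisfies (P1), and $\alpha_k\Psi_k\to0$ along a set of full density. Assume in addition:
\begin{enumerate}
\item[(E3)] Along any subsequence on which $\Psi_k$ is bounded and $E_k-E_{k+1}\to0$, we have $E_k\to0$.
\end{enumerate}
Then (P2) and (P3) hold, and $\alpha_k\Psi_k\to0$.
\end{theorem}
\begin{proof}
Let $Y=\overline{\dom\psi}$ and let $M$ be its affine hull. Put $\xi^k=\proj_M(v^k)$ and $W_k=E_k+\frac12\dist^2(v^k,Y)$. By (E2),
\begin{equation}\label{near}
\dist(v^k,Y)+\dist(v^{k+1},Y)\to0\quad\text{along subsequences with $\Psi_k$ bounded.}
\end{equation}

\emph{Step 1: $W$ grows only at a vanishing rate.} We claim that, for each $T>0$,
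\begin{equation}\label{slow}
\lim_{s\to\infty}\ \sup_{0\le t\le T}\big(W[s+t]-W[s]\big)=0.
\end{equation}
Fix $\lambda>0$. Let $\psi_\lambda(v)=\min_w\{\psi(w)+\|w-v\|^2/(2\lambda)\}$, and let $w^k$ attain this minimum for $v=v^k$. The function $\psi_\lambda$ is continuous and at most $\psi$, so (E2) implies $\liminf_k(\Psi_k-\psi_\lambda(v^k))\ge0$. Also, $\psi(w^k)\le\psi_\lambda(v^k)$ is bounded. Put $W^\lambda_k=E_k+\lambda\psi_\lambda(v^k)$. Taking $w=w^k$ in (E1) and adding $\lambda\psi(w^k)$ to both sides gives
\begin{align*}
W^\lambda_{k+1}-W^\lambda_k
&\le\alpha_k\Big[\epsilon_k\psi(w^k)+\psi_\lambda(v^k)-\Psi_k-\frac{\|w^k-v^k\|^2}{2\lambda}+\ip{c^k}{w^k-v^k}\Big]\\
&\le\alpha_k\big[\tfrac\lambda2\|c^k\|^2+o(1)\big].
\end{align*}
As $\lambda\downarrow0$, the function $\lambda\psi_\lambda$ decreases to $\frac12\dist^2(\cdot,Y)$. By Dini's theorem, $\sup_k|W_k^\lambda-W_k|\to0$. Summing over a window, letting $s\to\infty$ and then $\lambda\downarrow0$ proves \eqref{slow}.

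\emph{Step 2: most windows are quiet.} Call a sequence $n_j\to\infty$ \emph{quiet} if $W^{(j)}-W[n_j]\to0$ locally uniformly on $\R$. Put $\Delta_n=W[n+1]-W[n]$. Since $W\ge0$, \eqref{slow} gives
\[
\sum_{i<n}|\Delta_i|\le W[0]+2\sum_{i<n}(\Delta_i)_+=o(n).
\]
Hence the numbers $\sum_{i\ge-n}2^{-|i|}\min\{1,|\Delta_{n+i}|\}$ have vanishing Ces\`aro means. They tend to zero along a set $Q$ of natural density one. Along $Q$, each $\Delta_{n+i}$ with $i$ fixed tends to zero. By \eqref{slow}, the values of $W$ on a unit interval lie between its values at the endpoints, up to $o(1)$. So every sequence tending to infinity in $Q$ is quiet.

\emph{Step 3: compactness along a quiet sequence.} For $w\in\dom\psi$, put
\begin{align*}
G^w_j&=\tfrac12\|v^{(j)}-w\|^2+E^{(j)}-W[n_j]\\
&=\tfrac12\|v^{(j)}-w\|^2-\tfrac12\dist^2(v^{(j)},Y)+o(1).
\end{align*}
These functions are uniformly bounded on compact intervals. Let $\gr t$ be the largest number $t_k-n_j$ not exceeding $t$. Summing (E1) yields, for $s<t$,
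\begin{equation}\label{sum}
G^w_j(t)-G^w_j(s)\le\int_{\gr s}^{\gr t}\big[(1+\epsilon^{(j)})\psi(w)-\Psi^{(j)}+\ip{c^{(j)}}{w-v^{(j)}}\big].
\end{equation}
Thus $\Psi^{(j)}$ is bounded in $L^1_{\rm loc}$. By Markov's inequality and \eqref{near}, $\dist(v^{(j)},Y)\to0$ locally in measure. Pass to a subsequence on which this convergence holds on a set $\mathcal T$ of full measure, and on which $c^{(j)}\rightharpoonup c$ in $L^2_{\rm loc}$.

By \eqref{sum}, $G_j^w(t)-C_w\gr t$ is nonincreasing for some constant $C_w$. Choose $w_0,\dots,w_l\in\dom\psi$ affinely spanning $M$. By Helly's theorem, we may assume that each $G_j^{w_i}$ converges pointwise to a function of locally bounded variation. Now $\xi^{(j)}$ is a fixed affine function of the differences $G_j^{w_i}-G_j^{w_0}$. So it converges pointwise to some $\tilde x$ of locally bounded variation. For $t\in\mathcal T$ and every $w\in\dom\psi$, we obtain
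\[
v^{(j)}(t)\to\tilde x(t)\in Y,\qquad G_j^w(t)\to\tfrac12\|\tilde x(t)-w\|^2,\qquad \liminf_j\Psi^{(j)}(t)\ge\psi(\tilde x(t)),
\]
the last by (E2). Fatou's lemma in \eqref{sum} gives \eqref{evi} for $\tilde x$ and $s,t\in\mathcal T$.

Taking one-sided limits at any $t$ shows that $\|\tilde x(t+)-w\|\le\|\tilde x(t-)-w\|$ for all $w\in\dom\psi$, hence for all $w\in Y$. The choice $w=\tilde x(t-)$ rules out jumps. So $\tilde x$ agrees, outside a countable set, with a continuous curve $x$ in $Y$, and $x$ satisfies \eqref{evi} for all $s<t$. Monotone functions that converge on a dense set to a continuous function converge locally uniformly. Consequently $G_j^w\to\frac12\|x-w\|^2$ and $\xi^{(j)}\to x$ locally uniformly.

\emph{Step 4: the limit dynamics.} Fix a level $\ell$. By (E2), for a.e.\ $t$ we have $\dist(c^{(j)}(t),D(x(t)))\to0$ along those $j$ with $\Psi^{(j)}(t)\le\ell$. These distances are bounded, and $\{\Psi^{(j)}>\ell\}$ has measure $O(1/\ell)$ in any compact interval. Hence the distances tend to zero in $L^1_{\rm loc}$, and $c\in D(x)$ a.e.

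Theorem~\ref{t:Bre} and \eqref{chain} now show that $r=F\circ x$ is locally absolutely continuous with $\dot r=-\|\dot x\|^2$. They give (b) and (c) of Lemma~\ref{l:curves}. Moreover, $\inf H(x)\le r(t)\le\int_{t-1}^tr$. So \eqref{evi} with one fixed $w$ bounds $|r|$ by a constant independent of $\{n_j\}$.

Define $\rho_n$ as the integral of $\Psi[t]+H(v[t])$ between the last grid points $t_k$ not exceeding $n$ and $n+1$. With $w=x(s)$, inequality \eqref{sum} gives
\[
\limsup_j\int_{\gr s}^{\gr t}\Psi^{(j)}\le\int_s^t\big[\psi(x(s))+\ip{c}{x(s)-x}\big].
\]
Sum this over a partition of $[i,i+1]$ and let the mesh tend to zero. Since $\psi\circ x$ is continuous, the resulting upper bound is $\int_i^{i+1}\psi(x)$. Fatou's lemma gives the matching lower bound. Thus (a) of Lemma~\ref{l:curves} holds, and $\{\xi^k\}$ satisfies (P1).

Summing (E1) for one fixed $w$ shows that the weighted means of $\Psi_k$ are bounded. By Markov's inequality and \eqref{near}, the weighted means of $\dist(v^k,Y)+\min\{1,\alpha_k|\Psi_k|\}$ tend to zero. As $\|v^k-\xi^k\|\le\dist(v^k,Y)$, the first assertion follows.

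\emph{Step 5: under (E3), all windows are quiet.} Suppose $\limsup_nW[n]>0$. Choose $n_j$ so that $W[n_j+1]$ tends to this upper limit. If it is infinite, also require $\Delta_{n_j}\ge0$. In either case \eqref{slow} gives $\Delta_{n_j}\to0$, and then $W^{(j)}-W[n_j+1]\to0$ uniformly on $[0,1]$.

So the left side of \eqref{sum}, for $s=0$ and $t=1$, is bounded. Among the indices in that integral we can therefore pick $k_j$ with $\Psi_{k_j}$ bounded. Both $W_{k_j}$ and $W_{k_j+1}$ equal $W[n_j+1]+o(1)$. By \eqref{near}, $E_{k_j}-E_{k_j+1}\to0$. Then (E3) and \eqref{near} give $W_{k_j}\to0$, a contradiction.

Hence $W[n]\to0$, and $W_k\to0$ by \eqref{slow}. We may thus take $Q=\N$, and $v^k-\xi^k\to0$. Lemma~\ref{l:curves} gives (P2) and (P3). Finally, locally uniform convergence to continuous curves implies $v^{k+1}-v^k\to0$. Together with $E_k\to0$ and (E1), this gives $\alpha_k\Psi_k\to0$.
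\end{proof}

The second scheme needs no convexity. Call a proper lsc function \emph{admissible} if it is bounded on bounded subsets of its domain and its epigraph is definable or everywhere Clarke regular. Examples are the $\ell_0$, $\ell_q^q$ ($0<q<1$) and rank penalties, and indicators of nonempty closed semialgebraic sets.

\begin{theorem}\label{t:B}
Let $\psi$ be admissible. Let $\{w^k\}$ and $\{c^k\}$ be bounded, and let $b^k\in\partial_L\psi(w^k)$. Suppose there are $\eta>0$, $K_k\ge0$, $\lambda_k\to\lambda>0$ and $v^k\in\R^d$ such that, for large $k$:
\begin{enumerate}
\item[(F1)] $\psi(w^k)+(1+\eta)K_k\le\psi(w^{k-1})+K_{k-1}+C\alpha_k$ and $K_k\ge\eta\alpha_k\|b^k\|^2$;
\item[(F2)] $v^{k+1}=v^k-\lambda_k\alpha_k(b^k+c^k)$ and $v^k-w^k\to0$;
\item[(F3)] $\dist(c^k,D(\bar w))\to0$ along any subsequence with $w^k\to\bar w$.
\end{enumerate}
Then $\{w^k\}$ satisfies (P1) and (P2). It satisfies (P3) if $\psi$ is continuous relative to its domain. Condition (F1) alone implies that $\{K_k\}$ is bounded.
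\end{theorem}
\begin{proof}
As $\psi(w^k)$ is bounded, (F1) gives $(1+\eta)K_k\le K_{k-1}+C$. So $K_k$ and $R_k=\psi(w^k)+K_k$ are bounded. Since $R_k+\eta K_k\le R_{k-1}+C\alpha_k$, the sums of $K_k$ over time windows of fixed length are bounded.

Take any $n_j\to\infty$. It follows that $K^{(j)}\to0$ in $L^1_{\rm loc}$ and that $b^{(j)}$ is bounded in $L^2_{\rm loc}$. By (F2) and the theorems of Arzel\`a--Ascoli and Helly, we may pass to a subsequence on which
\begin{itemize}
\item $w^{(j)}\to x$ locally uniformly, $R^{(j)}\to R$ pointwise, and $K^{(j)}\to0$ a.e.;
\item $b^{(j)}\rightharpoonup b$ and $c^{(j)}\rightharpoonup c$ in $L^2_{\rm loc}$.
\end{itemize}
Here $x$ is locally absolutely continuous with $\dot x=-\lambda(b+c)$, and $R(t)-Ct$ is nonincreasing. The curve $(x,R)$ lies in $\epi\psi$. By (F3), $c\in D(x)$ a.e.

Let $\Gamma(t)=\bar N_{\epi\psi}(x(t),R(t))$. This map is measurable, since the limiting normal cone has closed graph. For a.e.\ $t$, we have $(w^{(j)}(t),\psi(w^{(j)}(t)))\to(x(t),R(t))$. Applying the closed graph property to unit normals gives
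\[
\dist\big((b^{(j)}(t),-1),\Gamma(t)\big)=\delta_j(t)\,\|(b^{(j)}(t),-1)\|,\qquad 0\le\delta_j\le1,\quad\delta_j\to0\text{ a.e.}
\]
By Cauchy--Schwarz, the left side tends to zero in $L^1_{\rm loc}$. Hence $(b,-1)\in\Gamma$ a.e., and Lemma~\ref{l:strat} gives $\dot R=\ip b{\dot x}$ a.e.

Monotonicity of $R(t)-Ct$ implies $R(t)-R(s)\le\int_s^t\dot R$. So $r=R+H(x)$ satisfies
\[
r(t)-r(s)\le\int_s^t\ip{b+c}{\dot x}=-\lambda^{-1}\int_s^t\|\dot x\|^2.
\]
At a.e.\ $t$ with $\dot x(t)=0$ we have $b=-c$, and thus $(x,r)\in\mathcal S$. Lemma~\ref{l:curves} applies with $Q=\N$ and $\rho_n=\int_n^{n+1}(R[t]+H(w[t]))\,dt$. If $\psi$ is continuous on its domain, the monotone function $r$ agrees a.e.\ with the continuous function $F\circ x$, hence everywhere.
\end{proof}

\section{The stationary proximal map for extended-valued functions}\label{s:prox}

We extend the stationary proximal map of \cite{AS} to two classes of functions.

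\begin{definition}
A function is of \emph{type I} if it is given as $\varphi=\varphi_0+\varphi_1$, with $\varphi_0$ proper, lsc and convex, and $\varphi_1$ path differentiable. We then set $\partial_*\varphi=\partial\varphi_0+\partial\varphi_1$. A function treated as admissible is of \emph{type II}, and we set $\partial_*\varphi=\partial_L\varphi$. In both cases, for $\mu>0$,
\[
x\in\argstat_{\mu\varphi}(y)\iff y-x\in\mu\,\partial_*\varphi(x).
\]
\end{definition}

Path differentiable functions are regarded as type I with $\varphi_0=0$, which gives the definition in \cite{AS}. By Fermat's rule and the sum rule, $\argstat_{\mu\varphi}(y)$ contains every local minimizer of the proximal subproblem. For type I we always take $\varphi_0\ge0$. This is achieved by moving an affine minorant from $\varphi_0$ to $\varphi_1$, which changes neither the algorithms nor the stationary points.

For type II we ask that the new point be not much worse than the previous one. Steps $w^k\in\argstat_{\mu_k\varphi}(a^k)$ are \emph{safeguarded} if, for some $C$ and all large $k$,
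\begin{equation}\label{safe}
\varphi(w^k)+\frac{\|w^k-a^k\|^2}{2\mu_k}\le\varphi(w^{k-1})+\frac{\|w^{k-1}-a^k\|^2}{2\mu_k}+C\mu_k.
\end{equation}
Global minimizers satisfy this, and so does the output of any descent routine started at $w^{k-1}$. In the setting of \cite{AS} it is no restriction.

\begin{lemma}\label{l:safe}
If $\varphi$ is locally Lipschitz and $\{w^k\}$ is bounded, then \eqref{safe} holds.
\end{lemma}
\begin{proof}
Let $\ell$ be a Lipschitz constant on an open ball containing $\{w^k\}$. Then $\|w^k-a^k\|\le\ell\mu_k$, and
\[
\varphi(w^k)-\varphi(w^{k-1})\le\ell^2\mu_k+\ell\|a^k-w^{k-1}\|\le\tfrac32\ell^2\mu_k+\frac{\|w^{k-1}-a^k\|^2}{2\mu_k}.
\]
So \eqref{safe} holds with $C=2\ell^2$.
\end{proof}

\section{Nonconvex DYS method without Lipschitz continuity}\label{s:DY}

In this section $F$ is the objective of \eqref{P1}. The method is \cite[Algorithm 1]{AS}, with arbitrary initialization.

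\begin{algorithm}[DYS with momentum]\label{a:DY}
Given $x^0,x^1,z^1\in\R^d$, for $k\ge1$ pick $s_h^k\in\partial h(x^k)$ and compute
\begin{align*}
y^k&\in\argstat_{\sigma_kg}(2x^k-z^k-\alpha_ks_h^k), & z^{k+1}&=z^k+y^k-x^k,\\
u^k&\in\argstat_{\tau_kf}(z^{k+1}), & x^{k+1}&=u^k+\gamma_k(x^k-x^{k-1}).
\end{align*}
\end{algorithm}

\begin{assumption}\label{as:DY}
The function $h$ is path differentiable, $\tau_k/\alpha_k\to1$, $\sigma_k/\alpha_k\to1$ and $\gamma_k\ge0$. The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, and one of the following holds.
\begin{enumerate}[(A)]
\item Both $f$ and $g$ are of type I, $\dom f\cap\dom g\ne\emptyset$, and $\gamma_{k-1}(1+\|z^k\|)=o(\alpha_k)$. Either $\{z^k\}$ is bounded or $\limsup\alpha_{k+1}/\alpha_k\le1$. We set
\[
\psi=f_0+g_0,\qquad H=f_1+g_1+h,\qquad D=\partial f_1+\partial g_1+\partial h.
\]
\item One of $f,g$, denoted $\psi$, is of type II and its steps are safeguarded. The other, denoted $\varphi$, is path differentiable. Also $\alpha_{k+1}/\alpha_k\to1$ and $\gamma_k\to\gamma\in[0,1/2)$. We set $H=\varphi+h$ and $D=\partial\varphi+\partial h$.
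\end{enumerate}
\end{assumption}

The momentum rule in (A) can be enforced, since $z^k$ is known when $\gamma_{k-1}$ is chosen. For the stronger conclusions in case (A) we use the condition
\begin{equation}\label{QDY}
\{z^k\}\text{ is bounded,}\quad\text{or}\quad\mathcal C=\R_+(\dom f-\dom g)\text{ is polyhedral.}
\end{equation}
The first alternative allows the multipliers $(z^{k+1}-u^k)/\tau_k$ to grow like $1/\alpha_k$. The second holds if the relative interiors of the domains meet, since $\mathcal C$ is then a subspace. It also holds if both domains are polyhedra.

\subsection{DYS as an abstract scheme}

Under Assumption~\ref{as:DY}, $\{u^k\}$ is also bounded. Put $d^k=x^{k+1}-x^k$ and $m^k=x^k-u^{k-1}=\gamma_{k-1}d^{k-2}$, and let
\[
p^k=z^{k+1}-u^k\in\tau_k\partial_*f(u^k),\qquad q^k=2x^k-z^k-\alpha_ks_h^k-y^k\in\sigma_k\partial_*g(y^k).
\]
The updates give
\begin{equation}\label{id}
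p^k+q^k+\alpha_ks_h^k=x^k-u^k=\gamma_kd^{k-1}-d^k,\qquad p^k-p^{k-1}=y^k-u^k-m^k.
\end{equation}

\begin{proposition}\label{p:DYA}
In case (A), conditions (E1) and (E2) hold for $v^k=u^{k-1}$, with $\alpha_k\Psi_k\ge\frac12\|y^k-x^k\|^2-C\alpha_k$. If \eqref{QDY} holds, so does (E3).
\end{proposition}
\begin{proof}
Choose $s_f^k\in\partial f_1(u^k)$ with $p^k/\tau_k-s_f^k\in\partial f_0(u^k)$, and $s_g^k\in\partial g_1(y^k)$ with $q^k/\sigma_k-s_g^k\in\partial g_0(y^k)$. These two sequences are bounded. For $w\in\dom f$ and $w'\in\dom g$, the subgradient inequalities and \eqref{id} give
\begin{multline}\label{basic}
\tau_k\big[f_0(u^k)-f_0(w)+\ip{s_f^k}{u^k-w}\big]+\sigma_k\big[g_0(y^k)-g_0(w')\big]+\ip{\sigma_ks_g^k+\alpha_ks_h^k}{y^k-w'}\\
+\ip{p^k}{w-w'}\le\ip{x^k-u^k}{y^k-w'}+\ip{p^k}{u^k-y^k}.
\end{multline}

Let $N$ be the polar of $\mathcal C$. Put $\Pi_k=\frac12\dist^2(p^{k-1},N)$ and $n=\proj_N(p^{k-1})$. Write $\Delta p=p^k-p^{k-1}$ and $\Delta u=u^k-u^{k-1}$. Since $\ip n{u^k-y^k}\le0$,
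\begin{equation}\label{dual}
\ip{p^k}{u^k-y^k}\le-\ip{p^k-n}{\Delta p+m^k}\le\Pi_k-\Pi_{k+1}-\tfrac12\|\Delta p\|^2+o(\alpha_k).
\end{equation}
Here we used $\|p^k-n\|\,\|m^k\|\le C(1+\|z^k\|)\gamma_{k-1}$. Next, $x^k-u^k=m^k-\Delta u$ and $y^k=u^k+\Delta p+m^k$. Hence
\begin{multline}\label{primal}
\ip{x^k-u^k}{y^k-w}=\tfrac12\|v^k-w\|^2-\tfrac12\|v^{k+1}-w\|^2\\
-\tfrac12\|\Delta u\|^2-\ip{\Delta u}{\Delta p}+\ip{m^k}{v^k-w}+o(\alpha_k),
\end{multline}
where the remainder is $\ip{m^k}{y^k-u^k}$ and does not depend on $w$. The terms in $\Delta u$ and $\Delta p$ in \eqref{dual} and \eqref{primal} add up to $-\frac12\|\Delta u+\Delta p\|^2=-\frac12\|y^k-x^k\|^2$.

Set $\delta_k=0$ if $\{z^k\}$ is bounded, and $\delta_k=(\tau_k-\tau_{k-1})_+$ otherwise. In both cases $\delta_{k+1}=o(\alpha_k)$. Combining \eqref{basic} for $w=w'$ with \eqref{dual} and \eqref{primal} gives (E1) with
\begin{align*}
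E_k&=\Pi_k+\delta_kf_0(u^{k-1}),\qquad c^k=(\tau_ks_f^k+\sigma_ks_g^k+\alpha_ks_h^k-m^k)/\alpha_k,\\
\Psi_k&=\frac{\tau_k-\delta_{k+1}}{\alpha_k}f_0(u^k)+\frac{\sigma_k}{\alpha_k}g_0(y^k)+\frac{\|y^k-x^k\|^2+2\delta_kf_0(u^{k-1})}{2\alpha_k}\\
&\qquad-C\big(\|u^k-v^k\|+\|y^k-v^k\|\big)-\epsilon_k.
\end{align*}
The sequence $\epsilon_k\to0$ is chosen to dominate $|\tau_k/\alpha_k-1|$, $|\sigma_k/\alpha_k-1|$ and the sum of the remainders divided by $\alpha_k$. The stated lower bound for $\Psi_k$ follows from $f_0,g_0\ge0$.

Consider a subsequence on which $\Psi_k$ is bounded. Along it, $f_0(u^k)$ and $g_0(y^k)$ are bounded, $y^k-x^k\to0$, and $\delta_kf_0(u^{k-1})\to0$. We claim that $\Delta u\to0$.

Suppose first that $\{z^k\}$ is bounded. We have $u^k=\prox_{\tau_kf_0}(z^{k+1}-\tau_ks_f^k)$. As $\tau\downarrow0$, the nonexpansive maps $\prox_{\tau f_0}$ converge to $\proj_{\overline{\dom f}}$ pointwise \cite[Theorem 2.2]{Bre}, hence uniformly on bounded sets. Therefore $\|\Delta u\|\le\|z^{k+1}-z^k\|+o(1)\to0$. Otherwise, the subgradient inequalities at $u^k$ and $u^{k-1}$ give
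\begin{align*}
\ip{\Delta p}{\Delta u}&\ge(\tau_k-\tau_{k-1})\big(f_0(u^k)-f_0(u^{k-1})\big)-o(1)\\
&\ge-\tau_{k-1}f_0(u^k)-\delta_kf_0(u^{k-1})-o(1)=-o(1).
\end{align*}
So $\|\Delta u\|^2\le\|\Delta u+\Delta p\|^2+o(1)\to0$, and the claim holds. Now (E2) follows from lower semicontinuity of $f_0,g_0$ and closedness of the Clarke subdifferentials.

If moreover $E_k-E_{k+1}\to0$ on this subsequence, then $\Pi_k-\Pi_{k+1}\to0$. Since $x^k-u^k\to0$, inequalities \eqref{basic} and \eqref{dual} give $\limsup\ip{p^k}{w-w'}\le0$ for all $w\in\dom f$ and $w'\in\dom g$. Under \eqref{QDY}, Lemma~\ref{l:cone} yields $\Pi_{k+1}\to0$. Hence $E_k\to0$.
\end{proof}

\begin{proposition}\label{p:DYB}
In case (B), let $(w^k,\mu_k)=(u^k,\tau_k)$ if $\psi=f$, and $(w^k,\mu_k)=(y^k,\sigma_k)$ if $\psi=g$. Then (F1)--(F3) hold, $x^k-u^k\to0$ and $y^k-u^k\to0$.
\end{proposition}
\begin{proof}
Let $\mu_kb^k$ be whichever of $p^k,q^k$ belongs to $\psi$. Let $\mu_kc^k$ be the other one plus $\alpha_ks_h^k$. Then $\{c^k\}$ is bounded, and \eqref{id} reads
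\begin{equation}\label{hb}
d^k=\gamma_kd^{k-1}-\mu_k(b^k+c^k).
\end{equation}
Let $e^k=w^k+\mu_kb^k-w^{k-1}$, the proximal center minus the previous output. If $\psi=f$, then $e^k=m^k+O(\alpha_k)$. If $\psi=g$, then
\[
e^k=2(x^k-z^k)-(x^{k-1}-z^{k-1})-\alpha_ks_h^k=2m^k-m^{k-1}+O(\alpha_k).
\]
Put $B_k=\sqrt{\mu_k}\|b^k\|$, $U_k=(1-\gamma)\|d^k\|/\sqrt{\mu_k}$ and $Z_k=\|e^k\|/\sqrt{\mu_k}$. Insert \eqref{hb} into $m^k=\gamma_{k-1}d^{k-2}$ and use $\mu_{k+1}/\mu_k\to1$. This gives
\begin{align*}
U_k&\le(\gamma+o(1))U_{k-1}+(1-\gamma)B_k+O(\sqrt{\alpha_k}),\\
Z_k&\le(\omega_1+o(1))B_{k-2}+(\omega_2+o(1))U_{k-3}+O(\sqrt{\alpha_k}),
\end{align*}
where
\[
(\omega_1,\omega_2)=\Big(\gamma,\frac{\gamma^2}{1-\gamma}\Big)\text{ if }\psi=f,\qquad
(\omega_1,\omega_2)=\Big(2\gamma,\frac{\gamma(1-2\gamma)}{1-\gamma}\Big)\text{ if }\psi=g.
\]
In both cases $\omega_1+\omega_2<1$, because $\gamma<1/2$.

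Fix $\eta>0$, and set $\beta=1+\eta$, $A_1=\omega_1+\eta$ and $A_2=\omega_2+\eta$. Squaring, with the Cauchy--Schwarz and Young inequalities, we get for large $k$
\begin{align*}
U_k^2&\le(\gamma+\eta)U_{k-1}^2+(1-\gamma+\eta)B_k^2+C\alpha_k,\\
Z_k^2&\le A_1B_{k-2}^2+A_2U_{k-3}^2+C\alpha_k.
\end{align*}
Choose $A_3$, independent of $\eta$, with $\omega_2<(1-\gamma)A_3<1-\omega_1$. Define
\[
2K_k=A_1(\beta B_k^2+B_{k-1}^2)+A_3U_k^2+A_2(\beta U_{k-1}^2+U_{k-2}^2).
\]
Then
\begin{align*}
2\beta K_k-2K_{k-1}+Z_k^2\le{}&\big[\beta^2A_1+\beta A_3(1-\gamma+\eta)\big]B_k^2\\
&+\big[\beta^2A_2-A_3+\beta A_3(\gamma+\eta)\big]U_{k-1}^2+C\alpha_k.
\end{align*}
For small $\eta$, the first bracket is below $1$ and the second is negative. The safeguard \eqref{safe} reads $2\psi(w^k)+B_k^2\le2\psi(w^{k-1})+Z_k^2+C\alpha_k$. Adding the two inequalities gives (F1), with a smaller constant in place of $\eta$.

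By Theorem~\ref{t:B}, $\{K_k\}$ is bounded. Hence $d^k$, $p^k$, $q^k$ and $m^k$ tend to zero. By \eqref{id}, so do $x^k-u^k$ and $y^k-u^k$, and (F3) follows. Finally, let $\nu_k=\sum_{i\ge0}\gamma_k\cdots\gamma_{k+i}$. Then $\nu_k=\gamma_k(1+\nu_{k+1})$ and $\nu_k\to\gamma/(1-\gamma)$. For $v^k=x^k+\nu_kd^{k-1}$, equation \eqref{hb} gives $v^{k+1}-v^k=-(1+\nu_{k+1})\mu_k(b^k+c^k)$. This is (F2) with $\lambda=1/(1-\gamma)$.
\end{proof}

\subsection{Convergence of Algorithm~\ref{a:DY}}

\begin{theorem}\label{t:DY}
Let Assumption~\ref{as:DY} hold, and let $\Omega$ be the set of accumulation points of $\{x^k\}$.
\begin{enumerate}[(i)]
\item There is a set of indices of full density along which $y^k-x^k\to0$ and all accumulation points of $\{x^k\}$ are stationary.
\end{enumerate}
In case (A), assume from now on that \eqref{QDY} holds. Then $y^k-x^k\to0$, and:
\begin{enumerate}[(i)]\setcounter{enumi}{1}
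\item If $\Sigma$ has empty interior, every point of $\Omega$ is stationary. This applies in particular if all functions in Assumption~\ref{as:DY} are definable.
\item In case (A), and in case (B) with $\psi$ continuous on its domain, $F(\Omega)=F(\Omega\cap S)$ is a compact interval.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (A), apply Theorem~\ref{t:A} through Proposition~\ref{p:DYA}. We have $x^k-v^k=m^k\to0$, and $y^k-x^k\to0$ wherever $\alpha_k\Psi_k\to0$. In case (B), apply Theorem~\ref{t:B} through Proposition~\ref{p:DYB}, which gives $x^k-w^k\to0$ and $y^k-x^k\to0$. The statement on definable data is Lemma~\ref{l:strat}(ii).
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 4.1]{AS} imply case (A) with $f_0=g_0=0$. The sequence $z^{k+1}=u^k+O(\tau_k)$ is then bounded. Items (iii) and (ii) yield the two conclusions of that theorem.
\end{remark}

Three examples mark the limits of Theorem~\ref{t:DY}. All have semialgebraic data, $h=0$, exact proximal steps, and bounded $\{x^k\}$ and $\{y^k\}$.

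\begin{example}[The momentum bound is exact]
On $\R$, let $f=0$, let $g$ be the indicator of $\{0\}$, and let $\gamma_k=1/2$. Start from $x^0=-1$ and $x^1=z^1=1$. For any stepsizes, $(x^k,z^k)$ cycles through $(1,1)$, $(1,0)$, $(-1,-1)$, $(-1,0)$. No accumulation point of $\{x^k\}$ is feasible.
\end{example}

\begin{example}[The two settings cannot be merged]
We use a cycle of the kind studied in \cite{BN}. Let $f$ be the indicator of $\R\times\{0\}$. Let $g$ be the indicator of the union of the points $(0,\pm1)$ and the closed unit disc centered at $(5,0)$. Then $f$ is of type I, $g$ is of type II, and the two sets meet transversally. From $x^0=x^1=0$ and $z^1=(0,\frac12)$ we get $z^k=(0,\pm\frac12)$ and $x^k=0\notin\dom g$ for all $k$.
\end{example}

\begin{example}[Condition \eqref{QDY} cannot be omitted, even for convex problems]
Let $f$ be the indicator of the compact convex set
\[
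A=\{x\in\R^3:\ 1\le x_1\le2,\ x_3^2/x_1\le x_2\le1\}.
\]
Let $g(y)=y_1-\sqrt{y_3}$ on $B=\R\times\{0\}\times[0,1]$, and $g=+\infty$ elsewhere. Then $S=\{(1,0,0)\}$. Take $\gamma_k=0$, $\tau_k=\sigma_k=\alpha_k$ and $x^1=z^1\in A$. A step of size $\alpha$ is the firmly nonexpansive map $T_\alpha z=p+y$, where
\[
x=\proj_A(z),\qquad p=z-x,\qquad y=\prox_{\alpha g}(x-p).
\]
Define $T_0$ by using $\proj_B$ in place of $\prox_{\alpha g}$. Since $(T_\alpha z)_1=x_1-\alpha$, the iterates $x^k$ and $y^k$ are bounded for any bounded stepsizes.

\emph{Building up the multiplier.} Keep $\alpha\in(0,\frac12]$ constant. The computation \eqref{basic}--\eqref{primal}, with $\{0\}$ in place of $N$ and no remainders, gives $\|z^k\|^2=O(k)$. For a firmly nonexpansive map, the differences $z^{k+1}-z^k$ converge \cite{BBR}. Their limit is $\lim z^k/k=0$. Thus $x-y\to0$, which forces $x_2,x_3,y_3\to0$. The optimality condition for $y_3$ gives $p_3=x_3-y_3+\alpha/(2\sqrt{y_3})\to\infty$. So every sufficiently late iterate $\hat z$ has $p_3\ge7$ and
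\[
\|T_0\hat z-\hat z\|\le\|x-y\|+\alpha+y_3<1.
\]

\emph{Releasing it.} We claim that the $T_0$-orbit of $\hat z$ reaches $x_1=2$. Suppose not. Along this orbit $\|x-y\|$ does not increase, so $x_2<1$. Hence the normal $p\in N_A(x)$ has the form
\[
p=\lambda\,(-x_3^2/x_1^2,\,-1,\,2x_3/x_1)-\mu\,(1,0,0),\qquad\lambda,\mu\ge0.
\]
While $p_3\ge4$, the next iterate is $z^+=(x_1,p_2,p_3)$. So $p_3^+=p_3-x_3^+\ge2$, which implies $x_3^+>0$, and
\[
x_1^+-x_1=-p_1^+\ge\frac{p_3^+x_3^+}{2x_1^+}\ge\frac{p_3-p_3^+}2.
\]
The orbit converges to a fixed point, because $A\cap B\ne\emptyset$. Thus $\lambda=-p_2$ is bounded and $x_3\to0$, so $p_3\to0$. By the first time $p_3<4$, the coordinate $x_1$ has gained more than $3/2$. This is impossible in $A$.

As $T_\beta\to T_0$ pointwise when $\beta\downarrow0$, the $T_\beta$-orbit of $\hat z$ reaches $x_1\ge3/2$ for some $\beta\in(0,\alpha/2]$. Switch to $\beta$ at $\hat z$. Keep it until this has happened and at least $1/\beta$ steps have been made, and then repeat the construction with $\beta$ in place of $\alpha$. The stepsizes are nonincreasing, vanishing and nonsummable, so case (A) holds. Yet $\{x^k\}$ has an accumulation point with $x_1\ge3/2$, which is not stationary.
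\end{example}

\section{Nonconvex PDHG method without Lipschitz continuity or bounded multipliers}\label{s:PD}

Now $F$ is the objective of \eqref{P2}. Up to indexing, the method is \cite[Algorithm 2]{AS}.

\begin{algorithm}[PDHG]\label{a:PD}
Given $x^0,x^1\in\R^d$ and $z^1\in\R^m$, for $k\ge1$ pick $s_h^k\in\partial h(x^k)$ and compute
\begin{align*}
u^k&=x^k+\theta_k(x^k-x^{k-1}), & y^{k+1}&\in\argstat_{\sigma_k^{-1}f}(Lu^k+\sigma_k^{-1}z^k),\\
z^{k+1}&=z^k+\sigma_k(Lu^k-y^{k+1}), & x^{k+1}&\in\argstat_{\tau_kg}(x^k-\alpha_ks_h^k-\alpha_kL^*z^{k+1}).
\end{align*}
\end{algorithm}

\begin{assumption}\label{as:PD}
The function $h$ is path differentiable, $\tau_k/\alpha_k\to1$, and $\{x^k\}$ and $\{y^k\}$ are bounded. One of the following holds.
\begin{enumerate}[(A)]
\item Both $f$ and $g$ are of type I, and $\dom f\cap L(\dom g)\ne\emptyset$. For some $\varrho>0$ with $\varrho\|L\|^2<1$, we have $\sigma_k=\varrho/\alpha_k$. The ratios $\kappa_k=\alpha_k/\alpha_{k-1}$ satisfy $\kappa_k\le\theta_k\le1$ and $\theta_k-\kappa_k\to0$. We set
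\[
\psi=f_0\circ L+g_0,\qquad H=f_1\circ L+g_1+h,\qquad D=L^*\partial f_1(L\,\cdot)+\partial g_1+\partial h.
\]
\item The function $\psi=g$ is of type II and its steps are safeguarded. The function $f$ is path differentiable, $\sigma_k\to\infty$, and $\{\theta_k\}$ is bounded. We set $H=f\circ L+h$ and $D=L^*\partial f(L\,\cdot)+\partial h$.
\end{enumerate}
\end{assumption}

Case (A) includes $\theta_k=1$ with $\alpha_k=k^{-a}$ for $0<a\le1$. It also includes $\theta_k=\kappa_k$ with any nonincreasing stepsizes. The counterpart of \eqref{QDY} is
\begin{equation}\label{QPD}
\{\alpha_kz^{k+1}\}\text{ is bounded,}\quad\text{or}\quad\mathcal C=\R_+\big(\dom f-L(\dom g)\big)\text{ is polyhedral.}
\end{equation}

\subsection{PDHG as an abstract scheme}

Put $d^k=x^{k+1}-x^k$, $e^k=y^{k+1}-Lx^{k+1}$ and $p^k=\alpha_kz^{k+1}$. The two proximal steps mean that
\begin{equation}\label{opt}
p^k\in\alpha_k\partial_*f(y^{k+1}),\qquad -d^k-\alpha_ks_h^k-L^*p^k\in\tau_k\partial_*g(x^{k+1}).
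\end{equation}

\begin{proposition}\label{p:PDA}
In case (A), conditions (E1) and (E2) hold for $v^k=x^k$, with $\alpha_k\Psi_k\ge\eta(\|d^k\|^2+\|e^k\|^2)-C\alpha_k$ for some $\eta>0$. If \eqref{QPD} holds, so does (E3).
\end{proposition}
\begin{proof}
Let $s_f^k\in\partial f_1(y^{k+1})$ and $s_g^k\in\partial g_1(x^{k+1})$ be the bounded parts of the subgradients in \eqref{opt}. For $w'\in\dom f$ and $w\in\dom g$, convexity gives
\begin{multline}\label{basicPD}
\alpha_k\big[f_0(y^{k+1})-f_0(w')+\ip{s_f^k}{y^{k+1}-w'}\big]+\tau_k\big[g_0(x^{k+1})-g_0(w)\big]\\
+\ip{\tau_ks_g^k+\alpha_ks_h^k}{x^{k+1}-w}+\ip{p^k}{w'-Lw}\le\ip{p^k}{e^k}-\ip{d^k}{x^{k+1}-w}.
\end{multline}
Let $N$ be the polar of $\mathcal C$, and define
\[
P^k=\alpha_kz^k+\varrho\theta_kLd^{k-1},\qquad \hat P^k=p^k+\varrho Ld^k,\qquad E_k=\frac{\dist^2(P^k,N)}{2\varrho}.
\]
Then $\hat P^k=P^k-\varrho e^k$ and $P^{k+1}=\kappa_{k+1}\hat P^k+(\theta_{k+1}-\kappa_{k+1})\varrho Ld^k$. So $P^{k+1}$ is a convex combination of $\hat P^k$, $\varrho Ld^k$ and $0$. Convexity of $\dist^2(\cdot,N)$ gives
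\[
E_{k+1}\le\frac{\dist^2(\hat P^k,N)}{2\varrho}+o(1)\|d^k\|^2.
\]
Let $n=\proj_N(P^k)$. Since $\ip n{e^k}\le0$,
\begin{align*}
\ip{p^k}{e^k}&\le\ip{\hat P^k-n}{e^k}-\varrho\ip{Ld^k}{e^k}\\
&\le E_k-E_{k+1}-\tfrac\varrho2\|e^k\|^2-\varrho\ip{Ld^k}{e^k}+o(1)\|d^k\|^2.
\end{align*}
The form $\frac12\|d\|^2+\varrho\ip{Ld}e+\frac\varrho2\|e\|^2$ is positive definite because $\varrho\|L\|^2<1$. Hence, for some $\eta>0$ and all large $k$, the right side of \eqref{basicPD} is at most
\begin{equation}\label{rhs}
E_k-E_{k+1}+\tfrac12\|x^k-w\|^2-\tfrac12\|x^{k+1}-w\|^2-\eta\big(\|d^k\|^2+\|e^k\|^2\big).
\end{equation}
Taking $w'=Lw$ gives (E1) with $\epsilon_k=|\tau_k/\alpha_k-1|$, $c^k=L^*s_f^k+\frac{\tau_k}{\alpha_k}s_g^k+s_h^k$ and
\[
\Psi_k=f_0(y^{k+1})+\frac{\tau_k}{\alpha_k}g_0(x^{k+1})+\frac\eta{\alpha_k}\big(\|d^k\|^2+\|e^k\|^2\big)-C\big(\|d^k\|+\|e^k\|\big).
\]

Along a subsequence with $\Psi_k$ bounded, $d^k\to0$ and $e^k\to0$. Condition (E2) follows from lower semicontinuity and closedness of the subdifferentials. If also $E_k-E_{k+1}\to0$, then \eqref{basicPD} and \eqref{rhs} give $\limsup\ip{p^k}{w'-Lw}\le0$ for all $w'\in\dom f$ and $w\in\dom g$. Under \eqref{QPD}, Lemma~\ref{l:cone} yields $\dist(p^k,N)\to0$. As $P^k-p^k=\varrho(e^k+Ld^k)\to0$, we get $E_k\to0$.
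\end{proof}

\begin{proposition}\label{p:PDB}
In case (B), conditions (F1)--(F3) hold for $w^k=x^{k+1}$ and $v^k=x^k$. Moreover, $d^k\to0$ and $e^k\to0$.
\end{proposition}
\begin{proof}
The vectors $z^{k+1}\in\partial f(y^{k+1})$ are bounded, and so is $c^k=\frac{\alpha_k}{\tau_k}(s_h^k+L^*z^{k+1})$. By \eqref{opt}, $d^k=-\tau_k(b^k+c^k)$ with $b^k\in\partial_Lg(x^{k+1})$. The safeguard gives
\[
g(x^{k+1})+\tfrac12\tau_k\|b^k\|^2\le g(x^k)+C\alpha_k.
\]
This implies (F1) with $K_k=\frac14\tau_k\|b^k\|^2$. So $\{K_k\}$ is bounded, $d^k\to0$, and (F2) holds with $\lambda_k=\tau_k/\alpha_k$. Finally, $u^k-x^k\to0$ and $y^{k+1}-Lu^k=(z^k-z^{k+1})/\sigma_k\to0$. This gives $e^k\to0$ and (F3).
\end{proof}

\subsection{Convergence of Algorithm~\ref{a:PD}}

\begin{theorem}\label{t:PD}
Let Assumption~\ref{as:PD} hold, and let $\Omega$ be the set of accumulation points of $\{x^k\}$.
\begin{enumerate}[(i)]
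\item There is a set of indices of full density along which $y^{k+1}-Lx^k\to0$ and all accumulation points of $\{x^k\}$ are stationary.
\end{enumerate}
In case (A), assume from now on that \eqref{QPD} holds. Then $y^{k+1}-Lx^k\to0$, and:
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item If $\Sigma$ has empty interior, every point of $\Omega$ is stationary. This applies in particular if all functions in Assumption~\ref{as:PD} are definable.
\item In case (A), and in case (B) with $g$ continuous on its domain, $F(\Omega)=F(\Omega\cap S)$ is a compact interval.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $y^{k+1}-Lx^k=e^k+Ld^k$. In case (A), combine Proposition~\ref{p:PDA} with Theorem~\ref{t:A}. In case (B), combine Proposition~\ref{p:PDB} with Theorem~\ref{t:B}. For definable data, use Lemma~\ref{l:strat}(ii).
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 5.1]{AS} imply case (B). Indeed, bounded $\{x^k\}$ and $\{z^k\}$ give bounded $\{y^k\}$. A locally Lipschitz Clarke regular $g$ is admissible with $\partial_Lg=\partial g$, and Lemma~\ref{l:safe} supplies the safeguard. So Theorem~\ref{t:PD} contains the primal conclusions of that result.

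The last clause of \cite[Theorem 5.1]{AS} also asserts that some accumulation point of $\{z^k\}$ is a KKT multiplier. We make no such claim, because it can fail. On $\R$, take $f=|\cdot|$, $g=h=0$, $L=1$, $\alpha_k=\tau_k=1/k$, $z^1=0$ and $x^1$ irrational. Choose $\theta_k\in(0,1]$ so small that $u^k$ has the sign of $x^k$, and $\sigma_k\ge\max\{k,2/|u^k|\}$. Then $z^{k+1}=\operatorname{sign}(x^k)\in\{-1,1\}$ and $x^k\to0$, whereas the only multiplier is $0$.
\end{remark}

\end{document}
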